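# Projective rigidity of the simplicial similarity matrix and its application to clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial similarity of two observations is the proportion of simplices spanned by the sample that contain both. We ask how much of the sample survives in the matrix of these proportions once the coordinates are discarded. On the line, only ranks survive. We show that in every dimension $d\ge2$ the matrix, diagonal included, asymptotically determines the observations, in mean error and up to a single projective transformation. We assume a density of order $O((1+|z|)^{-d-1})$ and one of three conditions: power-type behavior at the boundary of the convex hull of the support, normal-mixture tails, or, in the plane, positivity on a convex support. The first two allow gaps in the support. It follows that, when the number of groups is known, the matrix alone suffices to attain the Bayes risk for normal mixtures, and to recover the components of a compact support under the first condition. The results concern consistency; no rate or efficient algorithm is given.

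**Keywords:** Statistical depth; Similarity measures; Projective rigidity; Clustering

## 1 INTRODUCTION

Statistical depth describes a multivariate sample without choosing a metric. López and Romo (2010) extended the simplicial depth of Liu (1990) to pairs of points, so that this description could be used for clustering. They proved continuity and consistency of the resulting similarity, and obtained good groupings in planar simulations. They also raised a doubt. A gap between two groups contains no observations, so a count of simplices may fail to register it. For this reason they mixed the empirical distribution with a normal one.

Behind this doubt lies a basic question: what can be learned from the similarity matrix alone? On the line the doubt is justified, because the matrix depends only on the ranks and has the same law for every continuous distribution. In any dimension, the matrix is unchanged by projective transformations that keep the hull of the sample away from infinity.

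We prove that, for $d\ge2$ and under the conditions of Section 3, nothing else is lost asymptotically. These conditions cover all finite normal mixtures, and all bounded densities with bounded support that are bounded below near one boundary point of the convex hull. Any configuration that reproduces the matrix, and whose points are not too crowded, is then close to a projective image of the sample.

The question differs from the characterization problem for depths (Struyf and Rousseeuw (1999), Nagy (2021)), where the depth is given as a function of known coordinates. Here the coordinates are the unknowns. The closest result we know is due to Goaoc et al. (2018). They show that two compactly supported planar measures, charging no line and having supports with interior points, are projectively equivalent if their samples have the same distribution of order types. The order type records the orientation of every simplex. The similarity matrix is a function of it with only $n^2$ entries, whatever the dimension. Our hypotheses on the distribution are different from theirs, but we use less information and treat every $d\ge2$. The scheme of passing to a limit map and proving that it is rigid also appears in ordinal embedding (Kleindessner and von Luxburg (2014), Arias-Castro (2017)).

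The main difficulty is that collinearity involves three points, whereas the matrix concerns pairs. We overcome it with small groups of extreme observations, for which a universal inequality among the entries is nearly an equality only along one line. In the plane we also give an isoperimetric argument, which does not depend on extreme observations.

Section 2 fixes the notation. Section 3 defines the reconstruction and states the main theorem, which is proved in Section 4. Section 5 contains the consequences for clustering, and Section 6 the conclusions.

## 2 Simplicial depth and similarity

Let $[z_0,\dots,z_d]$ denote the closed simplex with the given vertices. For independent $Z_0,\dots,Z_d$ with distribution $F$, the simplicial similarity and the simplicial depth are

$$SS(a,b;F)=Pr\left(a,b\in[Z_0,\dots,Z_d]\right),\qquad SD(a;F)=SS(a,a;F).$$

A *configuration* is a list $x=(x_1,\dots,x_n)$ of points of $\mathbb R^d$, no $d+1$ of them on a hyperplane. Let $N_{ij}(x)$ be the number of its simplices that contain both $x_i$ and $x_j$. The *similarity matrix* is

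$$S_{ij}(x)=\binom n{d+1}^{-1}N_{ij}(x),\qquad 1\le i,j\le n.$$

We write $u=\binom{n-1}{d}$ for the number of simplices with a given vertex.

We identify $z\in\mathbb R^d$ with the point $(1,z)/\sqrt{1+|z|^2}$ of the open hemisphere $\mathbb H$ of the unit sphere. The norms of $\mathbb R^d$ and $\mathbb R^{d+1}$ are denoted by $|\cdot|$ and $\|\cdot\|$. Lines become great circles, and a simplex becomes the set of unit vectors that are nonnegative combinations of its vertices. Limits and boundaries are taken on the sphere. A density $f$ on $\mathbb R^d$ corresponds to the spherical density

$$\tilde f(z)=(1+|z|^2)^{(d+1)/2}f(z).$$

An invertible matrix $A$ of order $d+1$ defines the projective transformation $A\cdot z=Az/\|Az\|$. It preserves the similarity matrix of any configuration that it keeps inside $\mathbb H$. The image of $F$ is written $A\cdot F$. The transformations that preserve $\mathbb H$ are the affine ones.

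A point is *regular* for an absolutely continuous distribution if it is a Lebesgue density point of the set where the density is positive. Almost every point, with respect to that distribution, is regular.

**Lemma 1** *Let $G$ be absolutely continuous.*

*(i) If the empirical distributions of configurations $y^{(n)}$ converge weakly to $G$, and $y_{i_n}\to a$, $y_{j_n}\to b$ in $\overline{\mathbb H}$, then $S_{i_nj_n}(y^{(n)})\to SS(a,b;G)$.*

*(ii) A regular point $a$ is, with positive probability, interior to a random simplex contained in any given neighborhood of $a$. In particular, $SS(a,b;G)<SS(a,a;G)$ for $b\neq a$.*

*(iii) If $a_2$ lies strictly between $a_1$ and $a_3$, then $SS(a_1,a_3;G)\le SS(a_2,a_3;G)$. The inequality is strict if $a_2$ and $a_3$ are regular.*

**Proof.** (i) For almost every simplex, $a$ and $b$ have no zero coordinate in the basis of its vertices. The membership indicator is then locally constant in all its arguments.

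(ii) Every open cone with vertex at a regular point has positive mass arbitrarily near that point. Use $d+1$ narrow cones whose directions surround $a$.

(iii) The weak inequality follows from convexity. By (ii), with positive probability $d$ random points span a facet that crosses the segment between $a_1$ and $a_2$. Given this facet, every apex in a certain open cone with vertex $a_3$ gives a simplex containing $a_3$. That simplex contains $a_2$ but not $a_1$. ■

We will use a local form of the fundamental theorem of projective geometry.

**Theorem 2 (Shiffman (1995))** *Let $U$ be a connected open subset of real projective space of dimension $d\ge2$. Let $\mathcal L$ be an open set of lines meeting $U$ whose union covers $U$. Suppose that a continuous injective map from $U$ into the same projective space sends $\ell\cap U$ into a line for each $\ell\in\mathcal L$. Then it is the restriction of a projective transformation.*

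## 3 Reconstruction from the similarity matrix

Projective transformations can crush a configuration without changing its matrix, so a normalization is needed.

**Definition 3** *The crowding of a configuration $y$ is*

$$J(y)=n^{-1-1/d}\sum_{i=1}^n\frac1{\rho_i},\qquad \rho_i=\min_{j\ne i}\|y_i-y_j\|.$$

*Given the similarity matrix of a sample $X$, the reconstruction $\hat Y$ is a configuration with that matrix whose crowding is at most twice the infimum over all such configurations.*

We fix one choice for each possible matrix. Thus $\hat Y$ depends only on the matrix and on $d$.

**Lemma 4** *Let $d\ge2$. If $X$ is a sample from a bounded spherical density, then $E[J(X)]$ is bounded in $n$. Every weak limit, as $n\to\infty$, of empirical distributions of configurations with bounded crowding is absolutely continuous.*

**Proof.** The first claim follows from $Pr(n^{1/d}\rho_1\le t)\le ct^d$. If $J\le L$, all but a proportion $Lt$ of the points satisfy $\rho_i\ge tn^{-1/d}$. The caps of radius $tn^{-1/d}/2$ around them are disjoint, so their contribution to the limit has a bounded density. Let $t\to0$. ■

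From now on, $F$ has a density $f$ with $\tilde f$ bounded. Let $K$ be the interior of the convex hull of its support, and $h(z)$ the spherical distance from $z$ to $\partial K$. The depth is positive on $K$, by Carathéodory's theorem. We consider three alternative conditions.

**(a)** There are $\beta\ge0$, $M>0$ and an open cap $W$ centered at a point of $\partial K$ such that $\tilde f\le Mh^\beta$ on $K$ and $\tilde f\ge h^\beta/M$ on $W\cap K$.

**(b)** Outside a bounded set, $f$ is a finite combination of nondegenerate normal densities with positive coefficients.

**(c)** $d=2$ and $f>0$ almost everywhere on $K$.

**Theorem 5** *Let $d\ge2$, and let $X=(X_1,\dots,X_n)$ be a sample from a distribution $F$ with bounded spherical density that satisfies (a), (b) or (c). Let $Y$ be random configurations such that $J(Y)$ is bounded in probability and*

$$\max_{i,j}\left|\log\frac{S_{ij}(Y)}{S_{ij}(X)}\right|\xrightarrow{p}0. \tag{1}$$

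*Under (c), (1) may be weakened to $\max_{i,j}|S_{ij}(Y)-S_{ij}(X)|\xrightarrow{p}0$. Then there are random matrices $A_n$, with $\|A_n\|$ and $\|A_n^{-1}\|$ bounded in probability, such that*

$$\frac1n\sum_{i=1}^n\|A_n\cdot Y_i-X_i\|\xrightarrow{p}0.$$

*If $K=\mathbb R^d$, the transformations can be taken affine. In particular, these conclusions hold for $Y=\hat Y$.*

### 3.1 Examples

Condition (a) holds with $\beta=0$ for a bounded density with bounded support that is bounded below on $K$ near one point of $\partial K$. The rest of the support is arbitrary. This includes the uniform models on rectangles, discs, rings and half rings simulated by López and Romo (2010).

Condition (a) also holds for finite mixtures of multivariate Student distributions whose smallest number of degrees of freedom is $\nu\ge1$. There $\partial K$ is the equator and $\beta=\nu-1$.

Condition (b) includes all finite mixtures of nondegenerate normals. For normal and Student mixtures $K=\mathbb R^d$, so the reconstruction is correct up to an affine map.

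## 4 RIGIDITY

We omit the index $n$ from points and indices. The letter $c$ denotes positive constants that do not depend on $n$.

### 4.1 Reading collinearity from the matrix

For distinct indices $i_1,\dots,i_m,j$, with $I=(i_1,\dots,i_m)$, and any index $k$, define

$$Q(I,j,k)=\sum_l\left(N_{i_lk}-N_{i_lj}\right)+N_{jj}-N_{jk}+\sum_{l<l'}N_{i_li_{l'}}.$$

For a simplex $T$, let $s$ be the number of points of $I$ that it contains. Let $\chi_j$ and $\chi_k$ indicate whether it contains the points $j$ and $k$. Expanding the product gives

$$Q(I,j,k)=\sum_T\frac{t(t-1)}2,\qquad t=s+\chi_k-\chi_j. \tag{2}$$

Hence $Q\ge0$, which is a hypermetric inequality (Deza and Laurent (1997)). If $\chi_k=1$ and $\chi_j=0$, the summand is at least $s$. Therefore

$$Q(I,j,k)\ge\sum_l\#\{T:\ T\text{ contains the points }i_l\text{ and }k\text{ but not }j\}. \tag{3}$$

**Lemma 6** *Suppose that the empirical distributions of $y^{(n)}$ converge to an absolutely continuous $G$. Let $y_{k_r}\to z_r$ for $r=1,2,3$, where $z_1,z_2,z_3$ are regular and not collinear. Then there is $\kappa>0$ such that, for large $n$ and all $m$, $I$ and $j$,*

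$$\sum_{r=1}^3Q(I,j,k_r)\ge\kappa\, m\,u.$$

**Proof.** Choose balls $B_r$ around the $z_r$ such that no line meets all three. By Lemma 1(ii) and weak convergence, for large $n$ at least $\kappa_0\binom n{d+1}$ simplices lie in $B_r$ and have $y_{k_r}$ in their interior, where $\kappa_0>0$.

Fix $i\ne j$, and take $r$ such that the line through $y_i$ and $y_j$ misses $B_r$. The ray from $y_i$ through $y_{k_r}$ leaves each of these simplices through a facet $\sigma$. The simplex $[y_i,\sigma]$ contains $y_{k_r}$. It does not contain $y_j$, since otherwise the line would meet $\sigma\subset B_r$.

A facet belongs to at most $n$ simplices, so we obtain at least $\kappa_0u/(d+1)$ different simplices $[y_i,\sigma]$. Sum over $i\in I$ and apply (3). ■

For collinear points we look for a choice of $(I,j)$ that makes $Q$ of order $u$, uniformly in $m$.

**Definition 7** *Let $b\in\partial K$, and let $v,w$ be linearly independent unit vectors orthogonal to $b$. An $m$-pointer for $(b,v,w)$ in configurations $x^{(n)}$ is a sequence of choices $(I,j)$ such that:*

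1. *the points $x_{i_1},\dots,x_{i_m},x_j$ tend to $b$;*
2. *the unit vector from $x_{i_l}$ to $x_j$ tends to $v$, for every $l$;*
3. *the unit vector from $x_{i_l}$ to $x_{i_{l'}}$ tends to $w$, for $l<l'$;*
4. *only $o(u)$ simplices contain one of these $m+1$ points while having none of them as a vertex.*

**Lemma 8** *Suppose that the empirical distributions of $x^{(n)}$ converge to $F$. Let the line $\ell$ enter $K$ at $b\in\partial K$ in the direction $v$. Let $e$ be the inner unit normal of a supporting hyperplane at $b$, and $w$ a unit vector orthogonal to $b$ and $e$. If $(I,j)$ is an $m$-pointer for $(b,v,w)$ and $x_k\to z\in\ell\cap K$, then*

$$Q(I,j,k)\le u+o(u),$$

*and every entry of $N$ that occurs in $Q$ is $O(u)$.*

**Proof.** Condition 4 bounds the diagonal entries of the pointer points by $(m+1)u+o(u)$. This proves the last claim.

We have $\langle b,e\rangle=0<\langle v,e\rangle$, and $z=b\cos\tau+v\sin\tau$ with $0<\tau<\pi$. Almost every $d$-tuple $\sigma$ drawn from $F$ has the following properties: $(b,\sigma)$ is a basis, all points of $\sigma$ have positive inner product with $e$, and no $\sigma$-coordinate of $v$ or $w$ vanishes. Fix such a $\sigma$, let $\sigma_n\to\sigma$, and let $p$ be one of the pointer points. Coordinates in the basis $(p,\sigma_n)$ converge to coordinates in $(b,\sigma)$. We make two observations.

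First, each of $-v$, $w$ and $-w$ has nonpositive inner product with $e$, so it has a negative $\sigma$-coordinate. By conditions 2 and 3, the simplex $[p,\sigma_n]$ eventually contains no $x_{i_l}$ other than $p$.

Second, let $p=x_{i_l}$. If $[p,\sigma_n]$ contains $x_k$ infinitely often, the $\sigma$-coordinates of $z$ are nonnegative, so those of $v$ are positive. The $p$-coordinate of $x_j$ tends to 1. By condition 2, $[p,\sigma_n]$ then eventually contains $x_j$.

By the extended continuous mapping theorem, all but $o(u)$ of the simplices with exactly one pointer vertex behave as follows. If that vertex is $x_j$, then $s=0$ and $\chi_j=1$, so the summand in (2) is at most 1. If it is some $x_{i_l}$, then $s=1$ and $\chi_k\le\chi_j$, so the summand is 0.

Simplices containing no pointer point also contribute 0. The remaining ones either have two or more pointer vertices or are counted in condition 4. There are $o(u)$ of them, and each contributes at most $\binom{m+1}2$. ■

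### 4.2 Existence of pointers

**Lemma 9** *Under (a) or (b), there is a convex open cap $W$ centered on $\partial K$, with $f>0$ almost everywhere on $W\cap K$, that has the following property. For each neighborhood $O$ of a point $b\in W\cap\partial K$, there are $r_n,\theta_n\to0$ and $M_n$ disjoint caps of radius $r_n$ in $O\cap K$ such that, uniformly on these caps,*

$$n\,r_n^d\,\tilde f\asymp\theta_n\qquad\text{and}\qquad n\,SD(\cdot\,;F)\to0.$$

*Moreover, $M_n\theta_n^{m}\to\infty$ for every $m$.*

**Proof.** *Case (a).* Take the cap of condition (a), shrunk if necessary. We first show that, for $z\in K$ with $\varepsilon=h(z)\le1/2$,

$$SD(z;F)\le c\,\varepsilon^{\beta+d}\log^d(1/\varepsilon). \tag{4}$$

Let $e$ be a supporting inner normal at a boundary point nearest to $z$. Then $\langle z,e\rangle\le\varepsilon$, and $h\le2\langle\cdot,e\rangle$ on $K$.

Suppose that $z=\sum\lambda_iZ_i$ with $\lambda_i\ge0$. At the cost of a factor $d+1$, assume that $\lambda_0$ is the largest coefficient. Since $\sum\lambda_i\ge1$, we have $\lambda_0\ge1/(d+1)$. Also $\lambda_i\langle Z_i,e\rangle\le\varepsilon$ for every $i$. Hence $\tilde f(Z_0)\le c\varepsilon^\beta$, and for $i\geq 1$,

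$$\frac{\lambda_i}{\lambda_0}\le\tau_i:=\min\left\{1,\frac{(d+1)\varepsilon}{\langle Z_i,e\rangle}\right\}.$$

The segment from the origin to $Z_0$ therefore lies in the parallelepiped

$$\Big\{t_0z-\sum_{i\ge1}t_iZ_i:\ 0\le t_0\le d+1,\ 0\le t_i\le\tau_i\Big\}.$$

Its volume is at most $(d+1)\prod\tau_i$. So, given $Z_1,\dots,Z_d$, the admissible $Z_0$ have probability at most $c\varepsilon^\beta\prod\tau_i$. As $\tilde f$ is bounded, $E[\tau_i]\le c\varepsilon\log(1/\varepsilon)$, and (4) follows.

Put $\theta_n=(\log n)^{-d-1}$, and define $r_n$ by $nr_n^{d+\beta}=\theta_n$. Fix a point of $K$ close to $b$, and consider the arcs from it to the boundary points near $b$. Each contains a point with $h=2r_n$, at a distance bounded below from the fixed point. Taking directions a suitable multiple of $r_n$ apart, we obtain $M_n\ge c/r_n$ disjoint caps centered at such points. On them $r_n\le h\le3r_n$, so (a) and (4) give the claims.

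*Case (b).* Here $K=\mathbb H$. Let $\lambda$ and $\Lambda$ be the smallest and largest of all eigenvalues of the inverse covariance matrices. Let $\omega_0$ be a unit eigenvector for $\lambda$, and put $\eta=\lambda/(4\Lambda)$. Take for $W$ a small cap around the point at infinity in the direction $\omega_0$. For $z\in W\cap K$, with $R=|z|$, we then have

$$f(z)\ge\exp\{-(1+\eta^2/2)\lambda R^2/2\}.$$

A simplex containing $z$ has a vertex of norm at least $R$, say $Z_0$. The probability that, in addition, another vertex has norm at least $\eta R$ is at most $\exp\{-(1+\eta^2)\lambda R^2/2+cR\}$. This is $o(f(z)R^{1-2d})$.

Otherwise $Z_0=z+\sum_{i\ge1}t_i(z-Z_i)$, with $t_i\ge0$ and $|Z_i|<\eta R$. The logarithm of each normal component is concave, and for large $R$ its derivative at $z$ along $z-Z_i$ is at most $-\lambda R^2/2$. Therefore

$$f(Z_0)\le f(z)\exp\Big\{-\tfrac12\lambda R^2\sum t_i\Big\}.$$

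Integrate over $t_1,\dots,t_d$. The Jacobian $|\det(z-Z_1,\dots,z-Z_d)|$ has expectation at most $cR$, because the determinant is affine in $z$. We obtain

$$SD(z;F)\le cf(z)R^{1-2d}\le c\tilde f(z)R^{-3d}. \tag{5}$$

Put $r_n=(\log n)^{-3/2}$ and $\theta_n=1/\log\log n$. On each ray from the origin with direction near $b$, choose a point far out where $nr_n^d\tilde f=\theta_n$. Its norm satisfies $R\asymp\sqrt{\log n}$. The cap of radius $r_n$ around it has Euclidean diameter $O(R^2r_n)=O(1/R)$. Since $|\nabla\log f|=O(R)$, the density varies on this cap by a bounded factor, and (5) gives $n\,SD\le c\theta_n$. Separated directions again provide $M_n\ge c/r_n$ disjoint caps. ■

**Lemma 10** *Under (a) or (b), there are sets $E_n$ of configurations with $Pr(X\in E_n)\to1$ such that every sequence $x^{(n)}\in E_n$ has $m$-pointers for all $m$ and all $(b,v,w)$ with $b\in W\cap\partial K$.*

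**Proof.** Fix $m$, $(b,v,w)$ and $\eta>0$. Set $\xi_0=v/2$ and $\xi_l=\eta'lw$ for $1\le l\le m$, with $\eta'$ small. Apply Lemma 9 to a small neighborhood $O$ of $b$. Inside each cap, with center $z$, place $m+1$ disjoint subcaps of radius $\eta''r_n$ around the radial projections of the points $z+r_n\xi_l$. If $\eta'$, then $\eta''$ and $O$, are small enough, any choice of one point from each subcap satisfies conditions 1–3 of Definition 7 with error below $\eta$. The subcap of $\xi_0$ supplies $x_j$.

Let $V$ count the tuples of indices that give such a choice within one cap. Then $E[V]\asymp M_n\theta_n^{m+1}\to\infty$. Disjoint tuples are independent. Two counted tuples that share an index belong to the same cap, and each subcap has probability $O(1/n)$. Thus, given that a tuple is counted, the expected number of counted tuples overlapping it is bounded. Hence $Var(V)\le cE[V]$, and $V/E[V]\to1$ in probability.

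Given the positions of a counted tuple, the expected number of simplices in condition 4 is at most $(m+1)\binom n{d+1}\sup SD=o(u)$, the supremum being over the caps. So the expected number of counted tuples with more than $\eta u$ such simplices is $o(E[V])$. With probability tending to one, some tuple therefore satisfies all four conditions with error $\eta$.

Enumerate these requirements over all $m$, a countable dense set of triples $(b,v,w)$, and $\eta=1,\frac12,\frac13,\dots$ Let $E_n$ impose the first $s_n$ of them, where $s_n\to\infty$ slowly enough. A diagonal argument gives pointers for every triple. ■

### 4.3 The limit map

We now consider deterministic configurations $x^{(n)}$ and $y^{(n)}$, along some sequence of values of $n$, with these properties:

- The empirical distributions of $x^{(n)}$ converge to $F$, and $J(y^{(n)})\le L$.
- The matrices of $x^{(n)}$ and $y^{(n)}$ agree asymptotically in the sense of Theorem 5.
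- Under (a) or (b), $x^{(n)}\in E_n$.

Pass to a subsequence along which the empirical distribution of the pairs $(x_i,y_i)$ converges to some $\pi$, and the set of these pairs converges in the Hausdorff metric to a compact set $\Gamma$. Then $\Gamma$ contains the support of $\pi$. The second marginal $G$ of $\pi$ is absolutely continuous by Lemma 4. By Lemma 1(i),

$$SS(a,b;F)=SS(a',b';G)\qquad\text{for all }(a,a'),(b,b')\in\Gamma. \tag{6}$$

In particular, if $a\in K$ then $a'$ has positive depth, so $a'\in\mathbb H$.

Let $\Omega$ be the set of $F$-regular points $a$ such that $(a,a')\in\Gamma$ for some $G$-regular $a'$. Then $\Omega\subset K$ and $F(\Omega)=1$. By (6) and Lemma 1(ii), such a pair shares neither coordinate with any other pair of $\Gamma$. We write $a'=\phi(a)$. The map $\phi$ is injective on $\Omega$, and it carries $F$ to $G$. Since $\Gamma$ is compact, $\phi$ and $\phi^{-1}$ are continuous.

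Under (a) or (b), let $U=W\cap K$, and let $\mathcal L$ be the set of lines that meet both $U$ and $W\setminus\overline K$. These lines enter $K$ at points of $W\cap\partial K$. Under (c), let $U=K$, and let $\mathcal L$ consist of all lines meeting $K$.

In each case $U$ is open and convex, its points are $F$-regular, and Lebesgue-almost all of them belong to $\Omega$. The family $\mathcal L$ is open and covers $K$.

**Lemma 11** *If three points of $\Omega$ lie on a line of $\mathcal L$, their images under $\phi$ are collinear.*

**Proof.** *Cases (a) and (b).* Call the points $a_1,a_2,a_3$, and choose indices with $(x_{k_r},y_{k_r})\to(a_r,\phi(a_r))$. For any $m$, Lemmas 8 and 10 provide $(I,j)$ such that

$$\sum_rQ(I,j,k_r)\le3u+o(u)$$

in $x^{(n)}$. The entries involved are $O(u)$, so by (1) the same bound holds in $y^{(n)}$. If the images were not collinear, Lemma 6 would give $\kappa m\le3$ for all $m$, which is absurd.

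*Case (c).* Let $\ell'$ be a line through a point of $\phi(\Omega)$. Its open sides $H_1,H_2$ have $G$-masses $p$ and $1-p$, with $0<p<1$. Let $P_t$ be the closure of $\phi^{-1}(H_t)$ in $K$, so that $P_1\cup P_2=K$. Put

$$D=P_1\cap P_2,\qquad U_1=K\setminus P_2,\qquad U_2=K\setminus P_1.$$

The disjoint open sets $U_t$ contain $\phi^{-1}(H_t)$, by continuity. Their masses are therefore $p$ and $1-p$.

Each $z\in D$ is paired in $\Gamma$ with some $z^1\in\overline{H_1}$ and some $z^2\in\overline{H_2}$. By (6), almost every $G$-triangle contains both of these points or neither. If $z^1\ne z^2$, we claim that a random edge almost surely does not cross the segment between them. Otherwise, with positive probability, an edge crosses it and an independent triangle contains $z^1$. The five vertices have a triangulation that uses this edge. The triangle of that triangulation containing $z^1$ does not contain $z^2$, a contradiction.

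So membership in a random triangle is almost surely constant along the segment. Let $z'$ be a point of the segment on $\ell'$. Then $SS(z_1,z_2;F)=SS(z_1',z_2';G)$ for all $z_1,z_2\in D$.

Take finitely many $z_i\in D$, numbered in the order of the $z_i'$ along $\ell'$. For a random $F$-triangle $T$, the inequality of Hunter (1976) gives

$$Pr(T\text{ contains some }z_i)\le\sum_iSS(z_i,z_i;F)-\sum_iSS(z_i,z_{i+1};F).$$

The right side is the expected number of runs of consecutive $z_i'$ inside a $G$-triangle. By convexity there is at most one run, and there is none unless the triangle meets $\ell'$. Exhausting a countable dense subset of $D$, we obtain

$$Pr(\text{the interior of }T\text{ meets }D)\le3p(1-p). \tag{7}$$

On the other hand, $T$ has vertices in both $U_1$ and $U_2$ with probability exactly $3p(1-p)$. In that event its interior meets $D$, by connectedness. Thus (7) is an equality, and almost no triangle with all vertices in one $U_t$ has an interior that meets $D$.

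The exceptional triangles form an open set, so there are none. The interior of every triangle with vertices in $U_t$ therefore lies in $U_t$, and $U_t$ is convex. Two disjoint open convex subsets of $K$ with total mass one are the two sides in $K$ of a line $\ell$. Hence $D=\ell\cap K$.

Let $a\in\Omega$. If $\phi(a)\notin\ell'$, then $a\in U_1\cup U_2$. If $\phi(a)\in\ell'$, regularity makes it a limit of points of $\phi(\Omega)$ from both sides, so $a\in D$. Thus $\phi(a)\in\ell'$ if and only if $a\in\ell$. Apply this to the line through the images of two of the three given points. ■

**Lemma 12** *There is an invertible matrix $A$ such that $\phi(a)=A\cdot a$ for all $a\in\Omega$.*

**Proof.** Call $\ell\in\mathcal L$ *typical* if $\Omega$ has full length in $\ell\cap U$. By integration in polar coordinates, almost every line of $\mathcal L$ through any given point of $K$ is typical. For typical $\ell$, Lemma 11 gives a unique line $\ell'$ containing $\phi(\ell\cap\Omega)$.

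Let $a\in U$, and suppose that $a_k\in\Omega$, $a_k\to a$ and $\phi(a_k)\to a'$. Take a typical line $\ell$ through $a$ and two points $z_1,z_2\in\ell\cap U\cap\Omega$. There are typical lines through the $a_k$ that converge to $\ell$ and carry points of $\Omega$ converging to $z_1$ and $z_2$. Lemma 11 and continuity give $a'\in\ell'$.

The lines $\ell'$ obtained in this way are not all equal, since otherwise $G$ would charge a line. As $a'\in\mathbb H$, it is uniquely determined by $a$. Therefore $\phi$ extends continuously to $U$, with graph in $\Gamma$.

The extension is injective by (6) and Lemma 1(ii). It sends $\ell\cap U$ into a line for typical $\ell$, and by approximation for every $\ell\in\mathcal L$. Theorem 2 now gives an invertible $A$ with $\phi(z)=\pm A\cdot z$ on $U$. The sign is constant by connectedness, and we take it positive.

Every $a\in\Omega$ lies on two different typical lines, and $\ell'=A\cdot\ell$ for both. Hence $\phi(a)=\pm A\cdot a$. Suppose that the sign is negative, so that $a\notin U$. Choose $z_1,z_2\in U\cap\Omega$ with $z_2$ strictly between $z_1$ and $a$. Then $Az_1$ is a positive combination of $Az_2$ and $-Aa$, so $\phi(z_1)$ lies between $\phi(z_2)$ and $\phi(a)$. Lemma 1(iii) for $G$, together with (6), gives $SS(z_1,a;F)\ge SS(z_2,a;F)$. This contradicts the strict inequality in Lemma 1(iii) for $F$. ■

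**Proof of Theorem 5.** Let $\mathcal N_L$ be the set of weak limits, as $n\to\infty$, of empirical distributions of configurations with $J\le L$. It is weakly closed, and its members are absolutely continuous. Define

$$\mathcal A_L=\{A\text{ invertible}:\ \|A\|=1,\ A\cdot F\in\mathcal N_L\}.$$

This set is compact. Indeed, if its members converge to $A$, then $A\cdot F$ is well defined and belongs to $\mathcal N_L$, which forces $A$ to be invertible. If $K=\mathbb R^d$ and $A\in\mathcal A_L$, the first coordinate of $Az$ is nonnegative on all of $\mathbb H$, so $A$ is affine.

Let $\Delta_n(L)$ be the minimum of $n^{-1}\sum\|A^{-1}\cdot Y_i-X_i\|$ over $\mathcal A_L$, taken to be 2 if the set is empty. We claim that, for every $\varepsilon>0$,

$$Pr\left(J(Y)\le L,\ \Delta_n(L)>\varepsilon\right)\to0.$$

If not, these events have probability bounded below along a subsequence. By Lemma 10, the weak convergence of empirical distributions and the hypothesis on the matrices, we can select one outcome from each so that the resulting configurations have the three properties listed at the start of this subsection. Lemma 12 gives $A$ with $G=A\cdot F$, which after scaling belongs to $\mathcal A_L$. Along a further subsequence,

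$$\frac1n\sum_i\|A^{-1}\cdot y_i-x_i\|\to\int\|A^{-1}\cdot a'-a\|\,d\pi(a,a')=0.$$

This contradicts $\Delta_n(L)>\varepsilon$.

Now let $A_n$ be the inverse of a minimizer for $L=\lceil J(Y)\rceil$, or the identity if there is none. Since $J(Y)$ is bounded in probability, the conclusions follow. Finally, $\hat Y$ has the same matrix as $X$ and $J(\hat Y)\le2J(X)$, so Lemma 4 shows that it satisfies the hypotheses. ■

## 5 APPLICATION TO CLUSTERING

### 5.1 What the matrix can distinguish

**Corollary 13** *Let $F$ be as in Theorem 5, and let $G$ be any distribution on $\mathbb R^d$ with bounded spherical density. If $G=A\cdot F$ for some invertible $A$, the similarity matrices of samples from $F$ and $G$ have the same law for every $n$. Otherwise, the total variation distance between their laws tends to one.*

**Proof.** The first statement is projective invariance. If the distance does not tend to one, the samples can be coupled along a subsequence so that their matrices coincide with probability bounded below. Let $Y$ be the sample from $G$ on this event, and let $Y=X$ otherwise. Theorem 5 applies. On suitably chosen outcomes the $A_n$ have an invertible limit $A$, and $A\cdot G=F$. ■

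Projective maps preserve connectedness on the sphere. Hence, in this setting, a compact support with a gap can be told apart from a compact connected one, which is impossible when $d=1$.

The number of modes, on the other hand, cannot always be recovered. Let $f(z)=1+0.1\cos(2\pi z_1)$ on the unit cube. It satisfies (a), and $\{f>1\}$ has two components. Under the map $z\mapsto z/(1+z_1)$, the density at the image of $z$ is $f(z)(1+z_1)^{d+1}$. This increases with $z_1$, so all its nonempty upper level sets are connected. The two models give the same law for the similarity matrix.

### 5.2 Consistent clustering rules

Both rules below use only the matrix, the dimension and the number $k$ of groups, together with a trimming level in the second. Errors are counted after the best relabeling of the groups.

For the first rule, fit to $\hat Y$ a mixture of $k$ nondegenerate normals whose Prokhorov distance to the empirical distribution is within $1/n$ of the infimum. Assign each point to its most probable component.

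**Corollary 14** *Let $d\ge2$, and let $F$ be a mixture of $k$ distinct nondegenerate normals with positive weights. The proportion of observations misclassified by this rule converges in probability to the Bayes risk.*

**Proof.** By Theorem 5, it suffices to consider sequences of outcomes along which the empirical distribution of the labeled sample converges to its law, the mean error vanishes, and the affine maps $A_n$ converge to an invertible $A$. The fitted mixtures then converge weakly to $A^{-1}\cdot F$.

Along subsequences, the components whose weights do not vanish are tight. They converge to normals, which are nondegenerate because the limit has a density. By identifiability (Yakowitz and Spragins (1968)), all weights and parameters converge up to order. The Bayes rule is affine equivariant and its decision boundaries have probability zero, which proves the claim. ■

The second rule is a trimmed version of single linkage. Fix $\varepsilon>0$. Consider families of $k$ disjoint sets of indices, each of size at least $\varepsilon n$, that together omit at most $\varepsilon n$ indices. Choose one that maximizes the smallest distance $\|\hat Y_i-\hat Y_j\|$ between different sets. Omitted points count as errors.

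**Corollary 15** *Let $d\ge2$, and let $F$ satisfy (a) and have a compact support in $\mathbb R^d$ with $k\ge2$ connected components. If $R_n(\varepsilon)$ is the proportion of errors in recovering these components, then*

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}Pr\left(R_n(\varepsilon)>2\varepsilon\right)=0.$$

**Proof.** With probability as close to one as we wish, $A_n$ is bi-Lipschitz on the sphere with a fixed constant, and all but $o(n)$ points are reconstructed with error $o(1)$. Call these points accurate. For small $\varepsilon$, the accurate points grouped by component form an admissible family, with separation bounded below independently of $\varepsilon$. Hence accurate points in different selected sets are at distance at least some $\gamma>0$ in the original sample, where $\gamma$ does not depend on $\varepsilon$.

Cover each component by finitely many open balls of radius $\gamma/5$ centered in it. If $\varepsilon$ is smaller than their masses, each ball contains an accurate point that is not omitted. By connectedness, the accurate retained points of a component all lie in one selected set. Each of the $k$ sets contains accurate points, so sets and components correspond bijectively. There are at most $\varepsilon n+o(n)$ errors. ■

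### 5.3 The effect of completion

Theorem 5 also clarifies what is gained by mixing the data with a fixed completing distribution. If $\tilde f$ is bounded, a mixture of $F$ with a multivariate Cauchy distribution satisfies (a) with $\beta=0$. If $f$ is bounded and has bounded support, a mixture with a normal distribution satisfies (b).

In both cases $K=\mathbb R^d$. The matrix of a sample from the mixture therefore determines that sample up to an affine map, and the projective ambiguity of Section 5.1 disappears. This matrix includes rows for the added points. It is not the completed matrix of López and Romo (2010), which has rows for the data only.

## 6 CONCLUSION

For $d\ge2$ and a bounded spherical density satisfying (a), (b) or (c), the simplicial similarity matrix retains asymptotically the whole projective geometry of the sample, including its gaps. When the convex hull of the support is the whole space, it retains the affine geometry.

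Three limitations remain. The reconstruction is defined by an optimization for which we give neither an efficient algorithm nor a rate. Under (a) and (b), the proof uses the small entries belonging to extreme observations, which is why (1) requires relative accuracy. Finally, we use the diagonal of the matrix. The dissimilarity $-\log(S_{ij}/\sqrt{S_{ii}S_{jj}})$ of López and Romo (2010), together with the depths $S_{ii}$, is equivalent to the matrix, but we do not know whether the dissimilarity alone is enough.
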